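\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Null}{\mathrm{Null}}
\newcommand{\Range}{\mathrm{Range}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Triv}{\mathcal{T}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Spectral Threshold for the Bearing Rigidity\\ of Networks with Locally Spread Bearings}
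\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper derives bearing rigidity and convergence rates from the spectrum of the interaction graph and a condition that each agent can check on its own bearings.
No genericity is assumed.
Let $k\ge2$ be an integer, and suppose that every $f$-dimensional subspace contains at most a fraction $f/k$ of the bearings of each agent.
We prove that $a\le 1/k+1/r$, where $a$ is the normalized algebraic connectivity and $r$ is the dimension of the space of bearing-preserving motions modulo translations.
Equality is attained for every $k$ and $r$.
Hence $a>1/2+1/k$ forces infinitesimal bearing rigidity, and this threshold is sharp.
The proof applies to general matrix-weighted Laplacians and is quantitative.
If $k$ equals the fixed ambient dimension, the local condition holds with an angular margin $\theta$, and $a$ exceeds the threshold by a fixed amount, then the spectral gap of the bearing Laplacian of $n$ agents is at least $n^{-O(\ln(2/\theta))}$.
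Under a stronger expansion condition and a local cone condition, the gap has a lower bound independent of both $n$ and the dimension.
\end{abstract}

\section{Introduction}

Zhao and Zelazo \cite{source} showed that one linear protocol performs both bearing-based formation control and bearing-based network localization in any dimension.
Their hypothesis is infinitesimal bearing rigidity \cite{ZZtac}, and the speed of the protocol is governed by the spectral gap of the bearing Laplacian \cite{source,ZZaut}.
Both are properties of a matrix assembled from the geometry of the whole network.
For scalar consensus, convergence and speed are decided by one number, the algebraic connectivity of the graph.
It is natural to ask what this number implies for bearing networks.

Most graph conditions for rigidity concern \emph{generic} configurations.
These include Whiteley's count for parallel redrawings \cite{whiteley}, the theorem on Laman graphs in \cite{laman}, and the spectral conditions for distance rigidity in \cite{CDG,KLM}.
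They do not certify a given formation, and they give no convergence rate for it.
The rigidity expanders of \cite{LNPR} have a uniform gap, but at a specially chosen configuration.
Less is known for arbitrary configurations.
Raz and Solymosi \cite{RS} proved that a planar framework with no three collinear points and at least $Cn^{3/2}\log n$ edges has a rigid part.
Montgomery, Nenadov, Portier, and Szab\'o \cite{MNPS} proved that good expanders are globally distance rigid for all injective configurations on the line.
Hand, Lee, and Voroninski \cite{HLV} obtained rigidity inequalities for bearings when the points are well distributed and pairs of agents have many common neighbors.
For general matrix weights, the graph conditions of \cite{trinh} use positive definite edges and the null spaces along paths.

In this paper, we combine the graph spectrum with a local condition.
Suppose that every $f$-dimensional subspace of $\R^d$ contains at most a fraction $f/k$ of the bearings of each agent, where $2\le k\le d$.
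For $k=d=3$, this means that at most one third of them lie on a line and at most two thirds lie in a plane.
Theorem~\ref{thm_rigidity} states that
\begin{align}\label{eq_main}
a(\G)\le\frac1k+\frac1r,
\end{align}
where $a(\G)$ is the normalized algebraic connectivity and $r$ counts the independent bearing-preserving motions modulo translations.
A network is infinitesimally bearing rigid exactly when $r=1$.
Thus $a(\G)>1/2+1/k$ implies rigidity of every configuration that passes the local test.
For $k\ge3$, this covers graphs of bounded degree and arbitrarily large girth.

Inequality~\eqref{eq_main} follows from an eigenvalue bound for matrix-weighted Laplacians (Theorem~\ref{thm_general}).
When $k=d$ is fixed and both conditions hold with fixed margins, this bound gives an inverse polynomial spectral gap (Theorem~\ref{thm_poly}).
If the graph is a sufficiently strong two-sided expander and no agent has more than a quarter of its bearings near a line, the gap is bounded below independently of $n$ and $d$ (Theorem~\ref{thm_uniform}).
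Section~\ref{sec_examples} shows that \eqref{eq_main} is attained for all $k$ and $r$, and examines the optimality of the two gap bounds.

Several ideas are borrowed.
Balancing a map before using it as a test function goes back to Hersch and to Bourguignon, Li, and Yau \cite{BLY}.
Our normalization is a regularized form of those of Kent and Tyler \cite{KT} and Forster \cite{forster}.
Dvir, Garg, Oliveira, and Solymosi \cite{DGOS} used matrix scaling and a similar spread condition to bound the degrees of freedom of point sets with many collinear triples, and such a condition also defines subspace designs \cite{GX}.
Theorem~\ref{thm_uniform} uses the principle that expanders sample semialgebraic relations accurately \cite{FGLNP}.

\paragraph*{Notations}
The graph $\G=(\V,\E)$ is simple, undirected, and connected, with $n\ge2$ vertices and $m$ edges.
Vertex $i$ has neighbor set $\N_i$ and degree $\delta_i$, and $\delta_{\min}=\min_i\delta_i$.
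Let $\pi$ be the probability measure on $\V$ with $\pi_i=\delta_i/(2m)$, and let $A_i$ be the uniform probability measure on $\N_i$.
We write $\Ex_i$ for the average over $i\sim\pi$, and $\Ex_{ij}$ for the average over $i\sim\pi$ and $j\sim A_i$, that is, over the $2m$ ordered edges.
The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is written $\|\cdot\|_F$.
Inequalities between symmetric matrices refer to the semi-definite order.

\section{Preliminaries to Bearing Rigidity and Graph Spectra}

Assign to each edge a symmetric matrix $W_{ij}=W_{ji}\in\R^{d\times d}$ with $0\le W_{ij}\le I_d$.
The \emph{matrix-weighted Laplacian} is the symmetric matrix $\L\in\R^{dn\times dn}$ given by
\begin{align*}
x^\T\L x=\sum_{\{i,j\}\in\E}(x_i-x_j)^\T W_{ij}(x_i-x_j).
\end{align*}
Its eigenvalues are denoted $\mu_1\le\dots\le\mu_{dn}$.

A \emph{framework} $\G(p)$ places the vertices at distinct points $p_1,\dots,p_n\in\R^d$, where $d\ge2$.
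For any $i\ne j$, adjacent or not, let
\begin{align*}
e_{ij}\triangleq p_j-p_i,\qquad g_{ij}\triangleq e_{ij}/\|e_{ij}\|,\qquad P_{ij}\triangleq I_d-g_{ij}g_{ij}^\T,
\end{align*}
and put $P_{ii}\triangleq0$.
The \emph{bearings of agent $i$} are the vectors $g_{ij}$ with $j\in\N_i$, counted with multiplicity.
The choice $W_{ij}=P_{ij}$ gives the \emph{bearing Laplacian}.
Its null space consists of the motions $x$ for which $x_j-x_i$ is a multiple of $g_{ij}$ on every edge.
It contains the $(d+1)$-dimensional space $\Triv\triangleq\mathrm{span}\{\one\otimes I_d,p\}$ of translations and scalings.
Define
\begin{align*}
r\triangleq\dim\Null(\L)-d\ge1.
\end{align*}

\begin{definition}[Infinitesimal Bearing Rigidity \cite{source,ZZtac}]
The framework $\G(p)$ is \emph{infinitesimally bearing rigid} if $\Null(\L)=\Triv$.
Equivalently, $r=1$, or the \emph{spectral gap} $\mu_{d+2}$ is positive.
\end{definition}

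Let $A$ be the random walk matrix with rows $A_i$, and let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$ be its eigenvalues.
Define the \emph{normalized algebraic connectivity} $a(\G)\triangleq1-\lambda_2\in(0,2]$, and let $\lambda(\G)\triangleq\max_{l\ge2}|\lambda_l|$.
Any vectors $f_1,\dots,f_n$ in a Euclidean space satisfy the Poincar\'e inequality
\begin{align}\label{eq_poincare}
a(\G)\left(\Ex_i\|f_i\|^2-\|\Ex_if_i\|^2\right)\le\tfrac12\Ex_{ij}\|f_i-f_j\|^2.
\end{align}

The following container lemma is needed only for Theorem~\ref{thm_uniform}.

\begin{lemma}[{\cite[Theorem 2.6]{BKMS}}]\label{lem_container}
For each integer $D\ge1$ and each $\eta>0$ there is a number $K_0(D,\eta)$ with the following property.
Given $z_1,\dots,z_n\in\R^D$, there is a family of at most $K_0$ subsets of $\V$, called containers, such that every set $H\subseteq\V$ cut out by a halfspace lies in a container $C$ with $\pi(C\setminus H)\le\eta$.
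\end{lemma}

The statement in \cite{BKMS} is for the counting measure on distinct points.
To obtain the version above, realize each of the finitely many sets $H$ by a halfspace whose boundary avoids all $z_i$.
Replace $z_i$ by $\delta_i$ distinct, sufficiently close copies, and keep in each container the indices all of whose copies it contains.

\section{Problem Formulation}

\subsection{Bearing-Based Formation Control and Network Localization}

Let $\V_a\subseteq\V$ be a possibly empty set of leaders or anchors.
The protocol of \cite{source} is
\begin{align}\label{eq_protocol}
x_i(t)=p_i\quad(i\in\V_a),\qquad
\dot x_i(t)=-\sum_{j\in\N_i}P_{ij}(x_i(t)-x_j(t))\quad(i\notin\V_a).
\end{align}
In formation control, $p$ is the target and $x$ contains the positions of the agents.
In localization, $p$ contains the true positions and $x$ contains their estimates.
The next lemma restates the convergence results of \cite{source} with explicit rates.

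\begin{lemma}\label{lem_protocol}
Suppose $\mu_{d+2}>0$.
If $\V_a=\emptyset$, then $x(t)$ converges to the orthogonal projection of $x(0)$ onto $\Triv$ at exponential rate at least $\mu_{d+2}$.
If $|\V_a|\ge2$, then
\begin{align*}
\|x(t)-p\|\le e^{-\alpha\mu_{d+2}t}\|x(0)-p\|,\qquad
\alpha\triangleq\min_{z\in\Triv,\ \|z\|=1}\ \sum_{i\in\V_a}\|z_i\|^2>0.
\end{align*}
\end{lemma}
\begin{proof}
The first claim follows from $\dot x=-\L x$.
For the second, $\alpha>0$ because a nonzero element of $\Triv$ vanishes at no more than one agent.
The error $y=x-p$ vanishes on $\V_a$.
Its projection $z$ onto $\Triv$ therefore satisfies $\|z\|^2=y^\T z\le\sqrt{1-\alpha}\,\|y\|\|z\|$.
Hence $-\frac12\frac{d}{dt}\|y\|^2=y^\T\L y\ge\mu_{d+2}(\|y\|^2-\|z\|^2)\ge\alpha\mu_{d+2}\|y\|^2$.
\end{proof}

As noted in \cite{source}, the leaderless limit has the desired bearings when its scale factor is positive.
The factor $\alpha$ depends on $p$ and $\V_a$ but not on the edges.
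Both tasks thus lead to one problem.

\begin{problem}[Local Certification]\label{problem}
Find conditions on the spectrum of $\G$, and on the bearings of each agent separately, that imply $\mu_{d+2}>0$ and give a lower bound on $\mu_{d+2}$.
\end{problem}

\subsection{Locally Spread Weights}

Some geometric condition is necessary, since even a complete graph on three or more collinear points is not infinitesimally bearing rigid.
For a subspace $F\subseteq\R^d$ and $0<\theta\le1$, let $\nu_\theta(W,F)$ be the number of eigenvalues smaller than $\theta^2$ of the quadratic form $W$ restricted to $F$.
Let $\nu_0(W,F)\triangleq\dim(F\cap\Null(W))$.

\begin{definition}[Local Spread]
Let $\tau\ge0$ and $0\le\theta\le1$.
The weights are \emph{$(\tau,\theta)$-spread} if
\begin{align*}
\frac1{\delta_i}\sum_{j\in\N_i}\nu_\theta(W_{ij},F)\le\tau\dim F
\end{align*}
for every $i\in\V$ and every subspace $F\subseteq\R^d$.
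For $\theta=0$, we simply say \emph{$\tau$-spread}.
\end{definition}

The restriction of $P_{ij}$ to a nonzero subspace $F$ has one eigenvalue $\dist(g_{ij},F)^2$, and its other eigenvalues equal $1$.
A framework is therefore $\tau$-spread when each $F$ contains at most a fraction $\tau\dim F$ of the bearings of each agent.
It is $(\tau,\theta)$-spread, for $\theta>0$, when the same bound holds for the bearings at distance less than $\theta$ from $F$.

\begin{lemma}\label{lem_margin}
If the weights are $\tau$-spread, then they are $(\tau,\theta)$-spread for some $\theta>0$.
\end{lemma}
\begin{proof}
Otherwise the condition fails along a sequence $\theta_l\to0$ with subspaces $F_l$.
After passing to a subsequence, it fails at a fixed agent $i$, the $F_l$ have equal dimension and converge to some $F$, and each $\nu_{\theta_l}(W_{ij},F_l)$ is a constant $\nu_j$.
Continuity of eigenvalues gives $\nu_0(W_{ij},F)\ge\nu_j$ for all $j\in\N_i$, so the weights are not $\tau$-spread.
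\end{proof}

\section{Rigidity and Convergence Analysis}

We first treat general matrix weights and then specialize to bearings.

\subsection{Analysis of Matrix-Weighted Laplacians}

An $N$-dimensional space of slow modes gives each agent a $d\times N$ matrix.
We will apply \eqref{eq_poincare} to the projections onto the dominant row spaces of these matrices.
For $Y\in\R^{d\times N}$ and $s>0$, let $\Pi_s(Y)\in\R^{N\times N}$ be the orthogonal projection onto the span of the right singular vectors of $Y$ with singular values larger than $s$.
The first lemma bounds the change of this projection along an edge.

\begin{lemma}\label{lem_edge}
Let $0\le W\le I_d$, $0<\theta\le1$, and $M\ge1$.
Suppose $Y,Y'\in\R^{d\times N}$ satisfy $\|W^{1/2}(Y-Y')\|\le s$.
Put $\Pi=\Pi_s(Y)$, $\Pi^+=\Pi_{Ms}(Y)$, $\Pi'=\Pi_s(Y')$, and $F=\Range(Y\Pi)$.
Then
\begin{align*}
\tr\big(\Pi(I-\Pi')\big)\le\tr\Pi-\tr\Pi^++\nu_\theta(W,F)+\frac{9}{M^2\theta^2}\tr\Pi.
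\end{align*}
\end{lemma}
\begin{proof}
Write $\nu=\nu_\theta(W,F)$.
The matrix $C=Y\Pi(I-\Pi')$ has its columns in $F$, and
\begin{align*}
C=(Y-Y')(I-\Pi')+Y'(I-\Pi')-Y(I-\Pi)(I-\Pi').
\end{align*}
After multiplication by $W^{1/2}$, each of the three terms has norm at most $s$.
Hence $\|W^{1/2}C\|\le3s$.

Split $F=F_0\oplus F_1$ according to whether the eigenvalues of the restricted form $W$ are smaller than $\theta^2$ or not.
These subspaces are orthogonal for both the Euclidean inner product and the form $W$.
Projecting the columns of $C$ onto them gives $C=C_0+C_1$ with $\operatorname{rank}C_0\le\nu$ and $\|C_1\|\le3s/\theta$.

Let $Z$ be the Moore--Penrose inverse of $Y\Pi^+$.
Then $\|Z\|\le1/(Ms)$ and $ZY\Pi=\Pi^+$, so
\begin{align*}
\Pi^+(I-\Pi')=ZC_0+ZC_1,\qquad \|ZC_1\|\le3/(M\theta).
\end{align*}
Thus at most $\nu$ singular values of $\Pi^+(I-\Pi')$ exceed $3/(M\theta)$.
This matrix has norm at most $1$ and rank at most $\tr\Pi$.
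Consequently,
\begin{align*}
\tr\big(\Pi^+(I-\Pi')\big)=\|\Pi^+(I-\Pi')\|_F^2\le\nu+\frac{9}{M^2\theta^2}\tr\Pi.
\end{align*}
Finally, $\Pi-\Pi^+\ge0$ gives $\tr((\Pi-\Pi^+)(I-\Pi'))\le\tr\Pi-\tr\Pi^+$.
\end{proof}

The second lemma supplies coordinates in which the projections cannot concentrate on a common direction.

\begin{lemma}\label{lem_balance}
Let $X_1,\dots,X_n\in\R^{d\times N}$ and $\sigma,\mu>0$.
There is a positive definite $Q\in\R^{N\times N}$ such that the matrices $Y_i=X_iQ^{1/2}$ and $R_i=Y_i^\T(I_d+Y_iY_i^\T)^{-1}Y_i$ satisfy
\begin{align}\label{eq_balance}
\Ex_iR_i+\mu Q=\sigma I_N.
\end{align}
\end{lemma}
\begin{proof}
On the positive definite matrices, consider
\begin{align*}
\Phi(Q)=\Ex_i\ln\det(I_d+X_iQX_i^\T)+\mu\tr Q-\sigma\ln\det Q.
\end{align*}
The first term is nonnegative.
The remaining terms are the sum of $\mu q-\sigma\ln q$ over the eigenvalues $q$ of $Q$.
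This function of $q$ is bounded below and tends to infinity as $q\to0$ or $q\to\infty$.
Hence $\Phi$ has a minimizer $Q$.
For symmetric $S$, the derivative of $\Phi(Q^{1/2}(I+hS)Q^{1/2})$ at $h=0$ is $\tr((\Ex_iR_i+\mu Q-\sigma I)S)$.
It vanishes for every $S$, which proves \eqref{eq_balance}.
\end{proof}

The two lemmas give the main estimate.

\begin{theorem}[Eigenvalues of Matrix-Weighted Laplacians]\label{thm_general}
Suppose the weights $0\le W_{ij}\le I_d$ are $(\tau,\theta)$-spread with $\theta>0$.
Let $N$ be an integer with $d<N\le dn$, and suppose
\begin{align*}
a(\G)\left(1-\frac dN\right)\ge\tau+\eps
\end{align*}
for some $0<\eps\le1$.
Then
\begin{align*}
\mu_N\ge\frac{\eps^2}{256\,n}\left(\frac{\eps\theta^2}{36}\right)^{\ell},\qquad
\ell=\left\lceil\frac2\eps\ln(dn^2)\right\rceil.
\end{align*}
\end{theorem}
\begin{proof}
\emph{Step 1: normalization.}
Fix any $\mu>\mu_N$.
Let the columns of $X\in\R^{dn\times N}$ be orthonormal eigenvectors for $\mu_1,\dots,\mu_N$, and let $X_i\in\R^{d\times N}$ be the block of agent $i$.
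Then $\sum_iX_i^\T X_i=I_N$, and $\|W_{ij}^{1/2}(X_i-X_j)\|^2\le\mu$ on every edge.
Apply Lemma~\ref{lem_balance} with $\sigma=d/N+\eps/16\le2$.
Since $R_i\ge0$, equation \eqref{eq_balance} gives $\mu\|Q\|\le2$.
Thus
\begin{align}\label{eq_residual}
\|W_{ij}^{1/2}(Y_i-Y_j)\|^2\le2\qquad\text{on every edge}.
\end{align}
Since $\tr R_i\le d$, the trace of \eqref{eq_balance} gives $\mu\tr Q\ge\eps N/16$, and so $\mu\|Q\|\ge\eps/16$.
As $Q=\sum_iY_i^\T Y_i$, we obtain
\begin{align}\label{eq_large}
\max_i\|Y_i\|^2\ge\frac{\eps}{16\,n\mu}.
\end{align}

\emph{Step 2: decay of the number of large singular values.}
Put $s_0=4/\sqrt\eps$, $M=6/(\theta\sqrt\eps)$, and
\begin{align*}
\kappa(s)\triangleq\Ex_i\tr\Pi_s(Y_i).
\end{align*}
Fix $s\ge s_0$ and write $\Pi_i=\Pi_s(Y_i)$.
A right singular vector of $Y_i$ with singular value $q$ is an eigenvector of $R_i$ with eigenvalue $q^2/(1+q^2)$.
Hence $\Pi_i\le R_i+s^{-2}I$.
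By \eqref{eq_balance}, it follows that $\Ex_i\Pi_i\le(d/N+\eps/8)I$, and therefore $\|\Ex_i\Pi_i\|_F^2\le(d/N+\eps/8)\kappa(s)$.
Also, $\Ex_i\|\Pi_i\|_F^2=\kappa(s)$.
Using $a(\G)\le2$ and \eqref{eq_poincare}, we find
\begin{align}\label{eq_lower}
\left(\tau+\frac{3\eps}4\right)\kappa(s)
\le a(\G)\left(1-\frac dN-\frac\eps8\right)\kappa(s)
\le\tfrac12\Ex_{ij}\|\Pi_i-\Pi_j\|_F^2
=\Ex_{ij}\tr\big(\Pi_i(I-\Pi_j)\big).
\end{align}
By \eqref{eq_residual}, Lemma~\ref{lem_edge} applies to every ordered edge.
Its subspace $F_i=\Range(Y_i\Pi_i)$ has dimension $\tr\Pi_i$ and does not depend on the neighbor $j$.
The spread condition thus gives $\Ex_{ij}\nu_\theta(W_{ij},F_i)\le\tau\kappa(s)$.
Since $9/(M\theta)^2=\eps/4$, we get
\begin{align}\label{eq_upper}
\Ex_{ij}\tr\big(\Pi_i(I-\Pi_j)\big)\le\kappa(s)-\kappa(Ms)+\left(\tau+\frac\eps4\right)\kappa(s).
\end{align}
Comparing \eqref{eq_lower} and \eqref{eq_upper} yields $\kappa(Ms)\le(1-\eps/2)\kappa(s)$ for all $s\ge s_0$.

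\emph{Step 3: iteration.}
Since $\kappa(s_0)\le d$, we have $\kappa(M^\ell s_0)\le de^{-\eps\ell/2}\le n^{-2}$.
A nonzero value of $\kappa$ is at least $\min_i\pi_i>n^{-2}$.
Hence $\kappa(M^\ell s_0)=0$, which means that $\|Y_i\|\le M^\ell s_0$ for all $i$.
Now \eqref{eq_large} gives $\mu\ge\eps^2M^{-2\ell}/(256n)$.
Letting $\mu$ decrease to $\mu_N$ proves the theorem.
\end{proof}

\begin{corollary}\label{cor_nullity}
If the weights are $\tau$-spread and $N=\dim\Null(\L)$, then $a(\G)(1-d/N)\le\tau$.
\end{corollary}
\begin{proof}
Otherwise $N>d$, and Lemma~\ref{lem_margin} and Theorem~\ref{thm_general} give $\mu_N>0$, a contradiction.
\end{proof}

\subsection{Analysis of Bearing Laplacians}

We now take $W_{ij}=P_{ij}$ and answer both parts of Problem~\ref{problem}.

\begin{theorem}[Sharp Threshold for Bearing Rigidity]\label{thm_rigidity}
Let $\G(p)$ be a $(1/k)$-spread framework in $\R^d$, where $k$ is an integer with $2\le k\le d$.
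Then
\begin{align*}
a(\G)\le\frac1k+\frac1r.
\end{align*}
In particular, if $a(\G)>1/2+1/k$, then $\G(p)$ is infinitesimally bearing rigid.
\end{theorem}
\begin{proof}
Choose a linear map $\Gamma:\R^d\to\R^k$ under which every linearly independent set of at most $k$ bearings stays independent.
Almost every $\Gamma$ has this property.
Let $\L'$ be the Laplacian whose weights are the orthogonal projections onto $(\Gamma g_{ij})^\perp\subseteq\R^k$.
The bearings that $\Gamma$ maps into a subspace of dimension $f<k$ span at most $f$ dimensions.
Hence the new weights are $(1/k)$-spread, the case $f=k$ being trivial.

If $x\in\Null(\L)$, then $x_j-x_i=c_{ij}g_{ij}$ on every edge, so $(\Gamma x_i)_{i\in\V}\in\Null(\L')$.
Since $\Gamma g_{ij}\ne0$, this image is a translation only if all $c_{ij}$ vanish, that is, only if $x$ is a translation.
Therefore $\dim\Null(\L')\ge k+r$.
Corollary~\ref{cor_nullity} in dimension $k$ gives $a(\G)\,r/(k+r)\le1/k$, which is the stated inequality.
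If $a(\G)>1/2+1/k$, it forces $r=1$.
\end{proof}

\begin{theorem}[Polynomial Gap above the Threshold]\label{thm_poly}
Let $\G(p)$ be a $(1/d,\theta)$-spread framework in $\R^d$ with $\theta>0$.
If $a(\G)\ge1/2+1/d+\gamma$ for some $\gamma>0$, then
\begin{align*}
\mu_{d+2}\ge n^{-C\ln(2/\theta)},
\end{align*}
where $C$ depends only on $d$ and $\gamma$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm_general} with $\tau=1/d$, $N=d+2$, and $\eps=2\gamma/(d+2)$.
Here $\eps\le1$ because $\gamma\le3/2$.
Moreover, $\ell=O(\ln n)$ and $\ln(36/(\eps\theta^2))=O(\ln(2/\theta))$, with constants depending only on $d$ and $\gamma$.
\end{proof}

These results call for a few comments.
\begin{enumerate}[(a)]
\item A framework is $(1/k)$-spread if each agent has at least $k$ neighbors and any $k$ of its bearings are independent.
For instance, a $\Delta$-regular Ramanujan graph, bipartite or not, has $a(\G)\ge1-2\sqrt{\Delta-1}/\Delta$.
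This exceeds $5/6$ when $\Delta\ge143$.
Such a graph is infinitesimally bearing rigid at \emph{every} configuration in $\R^3$ with no four coplanar points.
\item Below the rigidity threshold, $a(\G)>1/k$ still gives $r\le1/(a(\G)-1/k)$, whatever the size of the network.
For $k=2$, this is the useful content of Theorem~\ref{thm_rigidity}, since only complete graphs have $a(\G)>1$.
\item Theorem~\ref{thm_poly} and Lemma~\ref{lem_protocol} bound the convergence rate of \eqref{eq_protocol}.
The gap bound requires no control of the ratios of the edge lengths.
Theorem~\ref{thm_general} does not even require the bearings to be realizable, so it applies directly to the Laplacian built from noisy measurements, one for each edge.
\item Corollary~\ref{cor_nullity} has uses beyond bearings.
For any $\tau$-spread weights, $a(\G)>(d+1)\tau$ forces $N=d$, so the system $\dot x=-\L x$ reaches consensus.
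For a $(1/d)$-spread framework, the weights $g_{ij}g_{ij}^\T$ are $(1-1/d)$-spread, because the average of $\dim(F\cap g_{ij}^\perp)$ is at most $f-1+(d-f)/d$ when $\dim F=f$.
The dimension $N$ of its space of infinitesimal distance-preserving motions thus satisfies $N(a(\G)-1+1/d)\le d\,a(\G)$.
Equality holds for $K_{d+1}$ and $K_{d,d}$ in general position.
\end{enumerate}

\subsection{Analysis of Strong Expanders}

The dependence on $n$ in Theorem~\ref{thm_poly} cannot be removed in general.
It does disappear when the expansion is strong compared with the angular margin.
The result below holds for all $d\ge2$ under the following condition.

\begin{assumption}\label{ass_cone}
There is $\theta\in(0,1]$ such that, for each agent $i$ and each unit vector $u$, at most a quarter of the neighbors $j\in\N_i$ satisfy $\|P_{ij}u\|<\theta$.
\end{assumption}

Write $\lambda=\lambda(\G)$ and fix $\eta=1/250$.
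We first show that the neighbors of most agents represent the whole network.

\begin{lemma}\label{lem_sample}
There is an absolute constant $K\ge1$ with the following property.
For every framework $\G(p)$ and every $x\in\R^{dn}$, there is a set $B\subseteq\V$ with $\pi(B)\le K\lambda^2$ such that
\begin{align*}
\pi(f\le s)\le A_i(f\le Ks)+4\eta,\qquad A_i(f\le s)\le\pi(f\le Ks)+4\eta
\end{align*}
for all $i\notin B$ and $s\ge0$.
Here $f(j)=\|P_{ij}b_j\|$, where either $b_j=x_j-x_i$ for all $j$, or all $b_j$ equal one arbitrary vector.
\end{lemma}
\begin{proof}
For $\Gamma\in\R^{2\times d}$, call $H\subseteq\V$ \emph{admissible} if $H=\{j:\phi(\Gamma p_j,\Gamma x_j)\le0\}$ for a polynomial $\phi$ of degree at most four.
Since $\V$ is finite, complements of admissible sets are admissible.
Let $B_\Gamma$ be the set of agents $i$ with $|A_i(H)-\pi(H)|>\eta$ for some admissible $H$.

With the nonconstant monomials as coordinates, admissible sets are cut out by halfspaces in $\R^{69}$.
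Take the containers of Lemma~\ref{lem_container} with error $\eta/2$.
Their number is at most an absolute constant $K_0$.
If $i\in B_\Gamma$, then, after complementing $H$ if necessary, some container satisfies $A_i(C)>\pi(C)+\eta/2$.
For each $C$, the definition of $\lambda$ gives $\Ex_i(A_i(C)-\pi(C))^2\le\lambda^2/4$.
Chebyshev's inequality yields $\pi(B_\Gamma)\le K_0\lambda^2/\eta^2$.

Now let $\Gamma$ have independent standard Gaussian entries, and set $B=\{i:\Pr(i\in B_\Gamma)>\eta\}$.
Then $\pi(B)\le K_0\lambda^2/\eta^3$.
Fix $i\notin B$ and define, almost surely,
\begin{align*}
f_\Gamma(j)=\frac{|\det[\Gamma e_{ij},\Gamma b_j]|}{\|\Gamma e_{ij}\|}\quad(j\ne i),\qquad f_\Gamma(i)=0.
\end{align*}
The sets $\{f_\Gamma\le s\}$ are admissible, so their expected measures under $\pi$ and $A_i$ differ by at most $2\eta$.
The determinant is unchanged if $b_j$ is replaced by $P_{ij}b_j$, and $\Gamma P_{ij}b_j$ is independent of $\Gamma e_{ij}$.
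Hence $f_\Gamma(j)$ has the law of $|\xi|f(j)$, where $\xi$ is standard normal.
Choose $K\ge K_0/\eta^3$ with $\Pr(K^{-1/2}\le|\xi|\le K^{1/2})\ge1-\eta$.
Then
\begin{align*}
\pi(f\le s)\le\Ex_\Gamma\,\pi(f_\Gamma\le\sqrt Ks)+\eta
\le\Ex_\Gamma A_i(f_\Gamma\le\sqrt Ks)+3\eta\le A_i(f\le Ks)+4\eta.
\end{align*}
The same argument applies with $\pi$ and $A_i$ exchanged.
\end{proof}

\begin{theorem}[Gap Independent of Size and Dimension]\label{thm_uniform}
There is an absolute constant $c>0$ such that, under Assumption~\ref{ass_cone}, $\lambda(\G)\le c\,\theta$ implies
\begin{align*}
\mu_{d+2}\ge c\,\theta^2\delta_{\min}.
\end{align*}
\end{theorem}
\begin{proof}
Fix $x\in\R^{dn}$ and take $B$ from Lemma~\ref{lem_sample}.
Define
\begin{align*}
\rho_{ij}=\|P_{ij}(x_j-x_i)\|,\qquad\rho_i=\frac1{\delta_i}\sum_{j\in\N_i}\rho_{ij},\qquad\rho=\Ex_i\rho_i.
\end{align*}
Since $\G$ has no loops, testing $A$ on the indicator of vertex $i$ gives $0\ge\pi_i^2-\lambda\pi_i$.
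For small $c$, we thus have $\max_i\pi_i\le\lambda\le\eta$ and $\pi(B)\le\eta$.
Lemma~\ref{lem_sample}, Markov's inequality, and Assumption~\ref{ass_cone} give, for all $i\notin B$ and unit vectors $u$,
\begin{align}\label{eq_typical}
\pi\{j:\rho_{ij}>K\rho_i/\eta\}\le5\eta,\qquad
\pi\{j:\|P_{ij}u\|\le\theta/(2K)\}\le\tfrac14+4\eta.
\end{align}
The set $\{i\notin B:\rho_i\le\rho/\eta\}$ has measure at least $1-2\eta$.
Fix an agent $o$ in it.
Below, $C_1,C_2,C_3$ are absolute constants.

\emph{Step 1: one trivial motion fits all agents outside $B$.}
Draw $v,w$ independently from $\pi$.
By \eqref{eq_typical}, the event $E_*=\{\rho_{vw}\le K\rho/\eta^2\}$ fails with probability at most $7\eta$.
For $i\notin B$, let $E_i$ be the event that
\begin{align*}
v\ne i,\qquad\max\{\rho_{iv},\rho_{iw}\}\le K\rho_i/\eta,\qquad\|P_{iw}g_{iv}\|>\theta/(2K).
\end{align*}
It fails with probability at most $1/4+15\eta$.
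On $E_i$, the agents $i,v,w$ are distinct.
Put
\begin{align*}
h_{vw}=g_{vw}^\T(x_w-x_v)/\|e_{vw}\|,\qquad z_j=x_j-x_v-h_{vw}(p_j-p_v).
\end{align*}
Then $z_v=0$ and $\|z_w\|=\rho_{vw}$, so $\|P_{iv}z_i\|=\rho_{iv}$ and $\|P_{iw}z_i\|\le\rho_{iw}+\rho_{vw}$.
The sine of the angle between two lines is the spectral distance between their projections, so it obeys the triangle inequality.
Hence
\begin{align*}
\|P_{iw}g_{iv}\|\,\|z_i\|\le\|P_{iv}z_i\|+\|P_{iw}z_i\|.
\end{align*}
On $E_*\cap E_i$, this gives $\|z_i\|\le C_1(\rho_i+\rho)/\theta$.
On $E_*\cap E_o\cap E_i$, the resulting bound on $\|z_i-z_o\|$ shows that $h_{vw}$ lies in the interval
\begin{align*}
J_i=\{h\in\R:\|x_i-x_o-h(p_i-p_o)\|\le C_2(\rho_i+\rho)/\theta\}.
\end{align*}
For $i,i'\notin B$, the event $E_*\cap E_o\cap E_i\cap E_{i'}$ fails with probability at most $3/4+52\eta<1$.
The finitely many intervals $J_i$ therefore meet pairwise, and so they have a common point $h$.
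Put $y_i=x_i-x_o-h(p_i-p_o)$ for all $i\in\V$.
Then $x-y\in\Triv$ and
\begin{align}\label{eq_good}
\theta\|y_i\|\le C_2(\rho_i+\rho),\qquad i\notin B.
\end{align}

\emph{Step 2: the agents in $B$.}
Let $\psi(i)=\|y_i\|$, and let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$.
Average $\|P_{ij}y_i\|\le\rho_{ij}+\psi(j)$ over $j\in\N_i$.
Assumption~\ref{ass_cone} gives
\begin{align}\label{eq_bad}
\tfrac34\theta\,\psi(i)\le\rho_i+(A\psi)(i).
\end{align}
Splitting $\psi$ into its mean and a mean-zero part shows that the restriction of $A\psi$ to $B$ has norm at most $(\sqrt{\pi(B)}+\lambda)\|\psi\|_\pi$.
Use \eqref{eq_good} outside $B$ and \eqref{eq_bad} on $B$.
Since $\rho^2\le\Ex_i\rho_i^2\le\Ex_{ij}\rho_{ij}^2$, we obtain
\begin{align*}
\theta\|\psi\|_\pi\le C_3(\Ex_{ij}\rho_{ij}^2)^{1/2}+\tfrac43(\sqrt K+1)\lambda\|\psi\|_\pi.
\end{align*}
For small $c$, the last term is at most $\theta\|\psi\|_\pi/2$.
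Therefore
\begin{align*}
x^\T\L x=m\,\Ex_{ij}\rho_{ij}^2\ge\frac{\theta^2}{8C_3^2}\sum_i\delta_i\|y_i\|^2\ge\frac{\theta^2\delta_{\min}}{8C_3^2}\dist(x,\Triv)^2.
\end{align*}
Since $x$ was arbitrary, the theorem follows.
\end{proof}

\section{Extremal Examples}\label{sec_examples}

\subsection{Examples for the Rigidity Threshold}

\begin{proposition}\label{prop_sharp}
For all integers $d\ge k\ge2$ and $r_0\ge1$, there is a $(1/k)$-spread framework in $\R^d$ with $r=r_0$ and $a(\G)=1/k+1/r_0$.
\end{proposition}
\begin{proof}
Take $k+r_0$ hyperplanes $\{y:u_l^\T y=b_l\}$ of $\R^k\subseteq\R^d$ such that any $k$ normals are independent and no $k+1$ hyperplanes meet.
Place an agent at the intersection point of each set of $k$ hyperplanes.
Join two agents when they share $k-1$ hyperplanes.
The neighbors of an agent lie on $k$ lines through it with independent directions, and each line carries $r_0$ of them.
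Hence the framework is $(1/k)$-spread.

The graph is the Johnson graph $J(k+r_0,k)$.
It has degree $kr_0$ and second adjacency eigenvalue $kr_0-k-r_0$ \cite{BH}, so $a(\G)=1/k+1/r_0$.
The intersection points depend linearly and injectively on $b\in\R^{k+r_0}$, and each edge vector stays in a fixed line as $b$ varies.
Exactly $k$ dimensions of these motions are translations, so $r\ge r_0$.
Theorem~\ref{thm_rigidity} gives $r\le r_0$.
\end{proof}

With $r_0=2$, this is a flexible framework with $a(\G)=1/2+1/k$, so the threshold is sharp for every $k$.
For even $k$, it remains sharp under the stronger hypothesis of comment (a).
Indeed, consider the edge graph of the product of two simplices of dimension $k/2$.
Each agent has exactly $k$ bearings, they are independent, and $a(\G)=(k/2+1)/k$.
The two factors can be scaled separately.

\subsection{Examples for the Convergence Rate}

\begin{proposition}\label{prop_rate}
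For each $d\ge2$ there is a constant $C_d$ with the following property.
Let $\Delta\ge C_d$, $0<\theta\le1/C_d$, and $h\ge1$.
Suppose $\G$ is $\Delta$-regular and has $d+2$ disjoint balls of radius $h+1$, each inducing a tree.
Then there is a $(1/d,\theta)$-spread framework $\G(p)$ in $\R^d$ that satisfies Assumption~\ref{ass_cone} with the same $\theta$ and has
\begin{align*}
\mu_{d+2}\le(C_d\Delta\theta^2)^h.
\end{align*}
\end{proposition}
\begin{proof}
Choose $\omega=\omega(d)>0$ so that every slab of width $\omega$ contains at most a fraction $1/(8d)$ of the volume of the unit ball.
Place the agents independently and uniformly in the open unit ball.
Consider, for each agent, the event that some such slab contains more than $\Delta/(4d)$ of its neighbors.
By the Vapnik--Chervonenkis inequality, its probability is at most $e^{-c_d\Delta}$ for large $\Delta$, where $c_d>0$.
It shares variables with at most $\Delta^2$ other events.
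The Lov\'asz local lemma gives a configuration of distinct points for which none of these events occurs.
Let $S$ be the set of positions of the $\Delta$ neighbors of one agent in this configuration.

Put $\beta=4\theta/\omega$, and take $C_d$ large enough that $\beta\le1/2$ and $\Delta\ge4d$.
Root each of the trees at its center and give the root a unit vector $x_i$.
We move the agents of depths $1,\dots,h$ in order of depth.
Suppose $i$ has depth less than $h$, and write $x_i=\|x_i\|u$ with $\|u\|=1$.
Place the children of $i$ on the rays from $p_i$ with directions $u+\beta q$, using distinct $q\in S$.
Choose the distances so that all points remain distinct and inside the ball.
For each child $j$, set $x_j=P_{ij}x_i$.
Then $P_{ij}(x_i-x_j)=0$.
Also $\|x_j\|\le\beta\|x_i\|$, because $P_{ij}u=-\beta P_{ij}q$.

Fix an agent and a hyperplane through the origin.
If the bearing to a moved child is at distance less than $\theta$ from the hyperplane, then the corresponding $q$ lies in a fixed slab of width $4\theta/\beta=\omega$.
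If the bearing to an unmoved neighbor has this property, then that neighbor lies in a fixed slab of width $4\theta\le\omega$.
For an agent of depth less than $h$, all but at most one of its neighbors are moved children.
For any other agent, all but at most one are unmoved.
Thus at most $\Delta/(4d)+1\le\Delta/(2d)$ of its bearings are at distance less than $\theta$ from the hyperplane.
Every proper subspace lies in a hyperplane, so both local conditions hold.

For one tree, keep the values $x_i$ at depths less than $h$ and set all other blocks to zero.
Only the edges between depths $h-1$ and $h$ contribute to $x^\T\L x$.
Hence $x^\T\L x\le\Delta^h\beta^{2h}$, while $\|x\|\ge1$.
The $d+2$ trees give $d+2$ such vectors with disjoint, nonadjacent supports.
The Courant--Fischer theorem yields $\mu_{d+2}\le(\Delta\beta^2)^h$.
\end{proof}

When $\Delta-1$ is a prime congruent to $1$ modulo $4$, there are arbitrarily large $\Delta$-regular graphs with $\lambda(\G)\le2/\sqrt\Delta$ and girth at least $\frac23\log_\Delta n$ \cite{LPS}.
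For large $n$, Proposition~\ref{prop_rate} applies to them with any integer $1\le h\le\frac14\log_\Delta n$.
This has three consequences for fixed $d$ and small $\theta$.
\begin{enumerate}[(a)]
\item For $d\ge3$, fix $\Delta$ large enough that $a(\G)\ge0.9$, and take the largest $h$.
Then $\mu_{d+2}\le n^{-c'\ln(1/\theta)}$ for some $c'=c'(d)>0$.
The logarithmic dependence of the exponent on $\theta$ in Theorem~\ref{thm_poly} is therefore necessary.
\item Take $\Delta$ of order $\theta^{-2}$ with $C_d\Delta\theta^2\le1/2$.
Then $\lambda(\G)=O(\theta)$, but $\mu_{d+2}\to0$ as $n\to\infty$.
The expansion condition in Theorem~\ref{thm_uniform} is thus optimal up to a constant factor.
\item Take $h=1$ and $\Delta$ large enough that $\lambda(\G)\le c\theta$.
Then $\mu_{d+2}\le C_d\theta^2\Delta$, so the conclusion of Theorem~\ref{thm_uniform} also has the optimal order.
\end{enumerate}

\section{Conclusions}

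For $(1/k)$-spread networks, the normalized algebraic connectivity bounds the number of bearing-preserving motions through the sharp inequality $a(\G)\le1/k+1/r$.
Above the threshold $1/2+1/k$, a local test at each agent therefore certifies the rigidity assumed in \cite{source}.
With the margins required in Theorems~\ref{thm_poly} and~\ref{thm_uniform}, local tests also certify a convergence rate.
These conditions are sufficient but not necessary, and they concern well-connected undirected graphs.
We have not determined the best threshold for configurations in global general position, or the best dependence of the exponent in Theorem~\ref{thm_poly} on $d$ and $\gamma$.

\end{document}
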